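# Sparse Noise Multiplies the Exact Embedding Dimension of a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chanpuriya, Musco, Sotiropoulos and Tsourakakis (NeurIPS 2020) exhibit two reasons why a graph may have an exact low-dimensional embedding: it may be geometric, or it may be sparse. We ask what happens when a graph combines the two. If a graph has an exact embedding of dimension $k$, and at most $c$ pairs are changed at each node, does dimension $O(k+c)$ still suffice?

It does not. Dimension $O(kc)$ is always enough, and we prove that $\Omega(kc/\log^5(kc))$ can be necessary. The lower bound holds with high probability for a large random geometric graph with uniformly random noise, and it survives the deletion of any tenth of the nodes. The proof shows that reproducing the geometry leaves each node of a $D$-dimensional embedding with only about $D/k$ free parameters.

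## 1 Introduction

A common picture of a network has two layers. Most edges come from a latent geometry, and a few edges at each node are exceptions to it. Small-world models [WS98] are built this way, and any geometric network observed with occasional errors has this form.

Chanpuriya et al. [CMST20] study exact factorizations $A=\sigma(XY^T)$ of the adjacency matrix of a graph $G$, where $\sigma(a)=\max(0,\min(1,a))$ acts entrywise. We write $\operatorname{efd}(G)$ for the *exact factorization dimension*, the least possible number of columns of $X$ and $Y$. Their constructions treat the two layers separately. Points on a line give dimension 3 for a union of cliques, and polynomial interpolation gives dimension $2c+1$ for every graph of maximum degree $c$. What do the two layers cost together?

There are good reasons to expect the costs to add. They do add for unions of cliques and for block graphs (Table 1). The information in the layers also adds: on $n$ nodes, only $2^{O((k+c)n\log n)}$ graphs arise from a graph of dimension $k$ by $c$ changes per node. Counting these graphs therefore cannot give a lower bound beyond order $k+c$. Nevertheless, the costs multiply. We state our results informally here and formally in Section 3.

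> **Result 1.** Changing $c$ pairs per node can raise the exact factorization dimension from $k$ to $kc$, up to logarithmic factors. This is the largest possible increase.

> **Result 2.** The increase is typical. It occurs for a large random geometric graph with random noise, and discarding 10% of the nodes does not avoid it.

> **Result 3.** Adding a single matching to a graph of dimension $O(k)$ can cost $\Omega(k/\log^5 k)$ further dimensions, although a matching alone needs at most three.

| Graph before noise | Dimension | After at most $c$ changes per node |
|---|---|---|
| Empty graph | $0$ | at most $2c+1$ |
| Union of cliques | at most $3$ | at most $2c+3$ |
| Adjacency determined by $k$ node classes | at most $k$ | at most $k+2c$ |
| Any graph | $k$ | at most $(k+1)(2c+2)$ |
| **Geometric graph on the sphere** | at most $k$ | **can be $\Omega(kc/\log^5(kc))$** |

*Table 1: The cost of sparse noise. The first three rows follow from the sign-change bound in Section 2.*

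Thus a large exact dimension does not show that a network has either high-dimensional geometry or many exceptional edges. Both quantities may be close to the square root of that dimension.

## 2 Related Work

**Exact embeddings.** Seshadhri et al. [SSSG20] proved that low-rank positive semidefinite dot product models cannot produce many triangles on low-degree nodes. Chanpuriya et al. showed that two vectors per node remove this obstacle.

**Theorem 1** ([CMST20], following [AFR85]). *A graph of maximum degree $c$ has $\operatorname{efd}\le 2c+1$.*

The same interpolation argument gives dimension $s+1$ whenever each row of $A$ changes value at most $s$ times. Later work gives the bound $O(\alpha^2)$ for arboricity $\alpha$ [CRR+23].

**Sign-rank.** Up to an additive 1, $\operatorname{efd}$ is the sign-rank of the adjacency matrix. Counting shows that degree $c$ can require dimension $\Omega(c)$ [AMY16]. The resulting $\Omega(k+c)$ is the best earlier lower bound that we know for our question. Limitations of the classical lower bound methods are studied in [HHP+22].

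The closest results concern operations on sign matrices. Bun, Mande and Thaler [BMT21] showed that intersection can increase sign-rank, and Bun and Juvekar [BJ26] showed that the increase can be exponential. Their operands are dense matrices. In our question, one operand has only a bounded number of ones in each row and column. Sign-rank rigidity [AW17] asks how far a few changes can lower the sign-rank of a given matrix. Read in that direction, our result determines the largest possible drop up to logarithmic factors.

**Techniques.** We borrow several ideas. The rescaling in Lemma 12 is a soft form of Forster's isotropic position [For02]. Lemma 7 is a measurable analogue of Green's hyperplane restriction theorem for polynomials [Gre89]. The use of second moments and hypercontractivity to study random sections of the sphere follows Klartag and Regev [KR11]. Describing a sparse low-rank matrix through sparse coordinates comes from the minrank argument of Golovnev, Regev and Weinstein [GRW18]. Lemma 11 combines Warren's theorem [War68] with double sampling [HW87].

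## 3 Theoretical Results

Graphs are undirected and, as in the clique construction of [CMST20], may have loops. We write $G\oplus H$ for the graph obtained from $G$ by flipping the pairs that are edges of $H$. Logarithms are natural unless a base is shown.

Let $J$ be the all-ones matrix. If $A=\sigma(Z)$, then $Z-J/2$ is positive on edges and negative elsewhere, and its rank is at most $\operatorname{rank}Z+1$. We call a matrix with these signs a *sign representation*. Conversely, a large multiple of a sign representation is an exact factorization.

**Proposition 2 (Product Upper Bound).** *If $\operatorname{efd}(G)\le k$ and $H$ has maximum degree at most $c$, then $\operatorname{efd}(G\oplus H)\le (k+1)(2c+2)$.*

*Proof.* By Theorem 1, $G$ and $H$ have sign representations of ranks at most $k+1$ and $2c+2$. The negative of their entrywise product represents $G\oplus H$. Rank is submultiplicative under entrywise products. ∎

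For the lower bound, give $2n$ nodes independent uniform positions on the unit sphere of $\mathbb R^k$. Let $G_n$ join two nodes when their positions have positive inner product, so that $\operatorname{efd}(G_n)\le k$. Independently, let $H_n$ contain each pair of distinct nodes independently with probability $c/(2n)$.

**Theorem 3 (Random Noise Multiplies Dimension).** *There is an absolute constant $C$ such that the following holds for all fixed $k\ge2$ and $c\ge C$. With probability tending to 1 as $n\to\infty$, every induced subgraph of $G_n\oplus H_n$ on at least 90% of the nodes has*
$$\operatorname{efd}\ \ge\ \frac{kc}{C\log^5(kc)}.$$

We derive two consequences before giving the proof.

**Corollary 4 (Bounded-Degree Noise).** *For all $k\ge2$ and all $c$ above an absolute constant, there are graphs $G,H$ such that $\operatorname{efd}(G)\le k$, $H$ has maximum degree at most $c$, and $\operatorname{efd}(G\oplus H)=\Omega(kc/\log^5(kc))$.*

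*Proof.* Apply Theorem 3 with $c/20$ in place of $c$. With high probability, $H_n$ has at most $cn/10$ edges. Then at most $n/5$ of its $2n$ nodes have degree above $c$. Delete them. ∎

The effect also occurs in sparse, triangle-rich graphs. Take many disjoint copies of this example, with node $i$ at position $x_i$ in copy number $a_i$. Before noise, the union is represented by $x_i\cdot x_j-2(a_i-a_j)^2$, so its dimension is at most $k+3$. Its degrees are bounded in terms of $k$ and $c$, and it has linearly many triangles.

**Corollary 5 (One Matching).** *For every large $k$, some graph with $\operatorname{efd}\le2k$ has its dimension increased by $\Omega(k/\log^5k)$ when a matching is added.*

*Proof.* Choose $c=\Theta(\log^5k)$ so that Corollary 4 gives $\operatorname{efd}(G\oplus H)\ge2k$. Split $H$ into at most $4c$ matchings, each consisting only of insertions or only of deletions. Apply them in turn until the dimension first reaches $2k$. Some step starts below $2k$ and gains at least $k/(4c)$. If that step is a deletion, complement both graphs. This changes each dimension by at most 1, since $\sigma(J-Z)=J-\sigma(Z)$. ∎

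The proof of Theorem 3 studies a limit of $D$-dimensional embeddings as $n\to\infty$. In the limit, the vector of a node at $x$ must be orthogonal to the vectors of nodes on the equator $x^\perp$, where its adjacency changes. Those vectors span all but about $D/k$ dimensions. Each node is therefore described by its position and about $D/k$ further numbers. Positions are independent of the noise, so these numbers alone must account for it.

### Equators constrain the embedding

Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^k$. For a nonzero subspace $E$, let $\omega_E$ be the uniform probability measure on the unit sphere of $E$.

A *labeled point* is a random pair $(y,v)$ with $y\sim\omega$ and $v\in[-1,1]^D$. Fix a regular conditional law of $v$ given $y$, and define
$$\Sigma_E=\int \mathbb E[vv^T\mid y]\,d\omega_E(y),\qquad V_E=\operatorname{range}\Sigma_E,\qquad V_x=V_{x^\perp}.$$
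Thus $V_E$ is the span of the labels seen on $E$. Two independent labeled points $(x,u)$ and $(y,v)$ are *consistent* if $(u\cdot v)(x\cdot y)\ge0$ almost surely.

**Lemma 6.** *If $(x,u)$ and $(y,v)$ are consistent, then $u\perp V_x$ almost surely.*

*Proof.* For $s\in(-1,1)$, let $\mathbb E_s$ refer to the following experiment. Draw $(x,y)$ uniformly among unit pairs with $x\cdot y=s$, and then draw $u,v$ independently from their conditional laws. Both $x$ and $y$ have law $\omega$ for every $s$.

We claim that $s\mapsto\mathbb E_s f(u,v)$ is continuous whenever $f$ is continuous. By Stone–Weierstrass, it suffices to treat products $f_1(u)f_2(v)$. The expectation is then $\mathbb E_s[g_1(x)g_2(y)]$ for bounded measurable $g_1,g_2$. This is continuous in $s$ if $g_1,g_2$ are continuous. Approximating them in $L^2(\omega)$ causes an error that is uniformly small in $s$, which proves the claim.

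By consistency, $\mathbb E_s(u\cdot v)_+=0$ for almost every $s<0$, and $\mathbb E_s(u\cdot v)_-=0$ for almost every $s>0$. Both therefore vanish at $s=0$. Hence $\mathbb E[u^T\Sigma_{x^\perp}u]=\mathbb E_0(u\cdot v)^2=0$. ∎

The next lemma is the source of the factor $k$. It assumes nothing about how labels depend on positions.

**Lemma 7 (Sections Retain Most Dimensions).** *Let $(y,v)$ be a labeled point and let $0<\varepsilon<1$. There is a subspace $W_0\subseteq\mathbb R^D$ with $\Pr[v\notin W_0]\le\varepsilon/2$ and the following property. If $E\subset\mathbb R^k$ is a uniformly random subspace of codimension $t$, where $1\le t\le k/2$, then*
$$\mathbb E\big[\dim W_0-\dim(W_0\cap V_E)\big]\le r,\qquad r:=\frac{24\,tD\log(8D^2k/\varepsilon)}{k}.\tag{1}$$

*Proof.* Put $\gamma=\varepsilon/(2D)$ and start with $W_0=\mathbb R^D$. While some hyperplane $W_1$ of $W_0$ has $\Pr[v\in W_0\setminus W_1]<\gamma$, replace $W_0$ by $W_1$. This loses probability at most $D\gamma=\varepsilon/2$. Let $d=\dim W_0$, which we may assume is positive.

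Every nonzero functional on $W_0$ is now nonzero on $v\mathbf 1[v\in W_0]$ with probability at least $\gamma$. By Lemma 12 in the appendix, a change of basis and a positive rescaling turn this vector into $w\in\mathbb R^d$ with
$$\mathbb E\,ww^T=I,\qquad |w|^2\le\lambda:=8D^2/\varepsilon .$$
Let $\Sigma'_E=\int\mathbb E[ww^T\mid y]\,d\omega_E$. Its rank is at most $\dim(W_0\cap V_E)$, and its mean over $E$ is $I$. Each zero eigenvalue contributes 1 to $\|I-\Sigma'_E\|_F^2$. So the left side of (1) is at most
$$\mathbb E\|I-\Sigma'_E\|_F^2=\mathbb E\|\Sigma'_E\|_F^2-d .$$

The inner product of two independent uniform unit vectors in $\mathbb R^k$ has density $b_k(1-s^2)^{(k-3)/2}$, where $b_k$ increases with $k$. Two points drawn independently from the same random $E$ have a rotation-invariant joint law. Its density with respect to $\omega\otimes\omega$ is therefore $\kappa(y\cdot y')$, where
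$$\kappa(s)=\frac{b_{k-t}}{b_k}(1-s^2)^{-t/2}\le(1-s^2)^{-t/2}.$$
This calculation needs $k-t\ge2$, which we may assume. Indeed, put $a=8\log(\lambda k)/k$, so that $r=3taD$. The lemma is trivial unless $ta\le1/2$, and that inequality forces $k\ge32t$.

For an independent copy $(y',w')$ of $(y,w)$, we now have
$$\mathbb E\|\Sigma'_E\|_F^2=\mathbb E\big[\kappa(y\cdot y')(w\cdot w')^2\big],\qquad \mathbb E(w\cdot w')^2=d.$$
Where $s^2\le a$, we have $\kappa(s)\le e^{ta}\le1+2ta$. By the spherical cap bound in dimension $k-t$, the remaining pairs contribute at most
$$\lambda^2\cdot2e^{-(k-t)a/2}\le2\lambda^2e^{-ka/4}=2/k^2 .$$
Thus $\mathbb E\|\Sigma'_E\|_F^2-d\le2tad+2/k^2\le r$. ∎

We need a conclusion that holds for nearly every equator, and not just on average. The following lemma, proved in the appendix, provides the amplification.

**Lemma 8.** *Let $\mathcal A$ be a Borel set with $\omega(\mathcal A)=\alpha>0$, and let $t$ be a positive integer with $3\log^2(1/\alpha)\le t\le k$. A uniformly random $t$-dimensional subspace $\Pi$ satisfies $\omega_\Pi(\mathcal A)>0$ with probability at least $1/4$.*

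**Lemma 9 (Few Probes Suffice).** *Let $(y,v)$ be a labeled point and let $\varepsilon,\delta\in(0,1/2)$. Put $t=\lceil3\log^2(D/\delta)\rceil$, define $r$ by (1), and let $m\ge32r/\varepsilon$. Let $U$ be the span of $m$ independent copies $v_1,\dots,v_m$ of $v$, which we call probes. With probability at least $3/4$ over the probes, there is a subspace $W$ such that*
$$\Pr[v\notin W]\le\varepsilon,\qquad \omega\{x: W\not\subseteq V_x+U\}\le\delta .$$

*Proof.* First suppose $t\le k/2$, and take $W_0$ and $E$ from Lemma 7. Let $q_j$ be the probability that $v_{j+1}$ lies in $W_0$ but not in $V_E+\operatorname{span}(v_1,\dots,v_j)$. Each such event enlarges the intersection of this space with $W_0$, so $\sum_jq_j\le r$. The $q_j$ are nonincreasing, so $q_m\le r/m$. By Markov's inequality, with probability at least $3/4$ the probes satisfy
$$\Pr_{v,E}[v\in W_0,\ v\notin V_E+U]\le4r/m .$$
Fix such probes, and define
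$$\mathcal X=\{\xi\in\mathbb R^D:\Pr_E[\xi\notin V_E+U]<1/4\},\qquad W=\operatorname{span}\mathcal X .$$
Then $\Pr[v\notin W]\le\varepsilon/2+16r/m\le\varepsilon$.

Let $\Pi=E^\perp$ and draw $x\sim\omega_\Pi$. Given $x$, the subspace $E$ is uniform inside $x^\perp$, so $\mathbb E[\Sigma_E\mid x]=\Sigma_{x^\perp}$. Since these matrices are positive semidefinite, $V_E\subseteq V_x$ almost surely.

For $\xi\in\mathcal X$, put $\mathcal A_\xi=\{x:\xi\notin V_x+U\}$. By the previous paragraph, outside a null set of $\Pi$, the event $\omega_\Pi(\mathcal A_\xi)>0$ implies $\xi\notin V_E+U$. This event therefore has probability below $1/4$, and Lemma 8 gives $\omega(\mathcal A_\xi)<\delta/D$. A union bound over a basis of $W$ chosen from $\mathcal X$ finishes this case.

If $t>k/2$, then $r\ge D$. The same count of dimension increases gives $\mathbb E\Pr_v[v\notin U]\le D/m$, and we take $W=U$. ∎

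### Limit embeddings have short, sparse codes

We will describe a label by its inner products with the probes. A limit embedding may have $u\cdot v=0$ for most pairs, in which case it constrains the noise only weakly. To compensate, we make the codes proportionally sparse. Write $\|z\|_0$ for the number of nonzero entries of $z$.

**Proposition 10 (Sparse Codes).** *There is an absolute constant $C_1$ with the following property. Let $k,c\ge2$ and $1\le D\le kc$, and let $m$ be an integer with*
$$C_1D\log^4(kc)/k\le m\le c .$$
*Let $(x,u)$ and $(y,v)$ be consistent. Suppose that their laws also admit a coupling under which $u\cdot v\ne0$ with probability at least $3/4$.*

*Then there are Borel sets $R,R'$, Borel maps $S,T$ from the sphere to $\mathbb R^{D\times m}$, and Borel codes $z(x,u),z'(y,v)\in\mathbb R^m$, vanishing outside $R$ and $R'$ respectively, such that:*

1. *The vectors $z$, $z'$, $S(x)z$ and $T(y)z'$ are bounded.*
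2. *On $R\times R'$ we have $(S(x)z)\cdot(T(y)z')=u\cdot v$.*
3. *For the independent pair, $p:=\Pr[(x,u)\in R,\ (y,v)\in R',\ u\cdot v\ne0]$ satisfies*
$$p\ge\frac1{16m},\qquad \mathbb E\|z\|_0+\mathbb E\|z'\|_0\le16mp .$$

*Proof.* Set $h=\lceil\log_2c\rceil+4$, $\varepsilon=1/(16h)$ and $\delta=1/(32c)$. For these parameters, $32r/\varepsilon=O(D\log^4(kc)/k)$, so Lemma 9 applies if $C_1$ is large enough.

We run rounds $j=0,\dots,h-1$, starting from $u^0=u$ and $v^0=v$. Each $u^j$ will equal $u$ or $0$, and likewise for $v^j$, so consistency is preserved. Put $p_j=\Pr[u^j\cdot v^j\ne0]$.

In round $j$, draw $m$ probes from the law of $v^j$, and let $z^j=(u^j\cdot v_l)_{l\le m}$. The mean of $\|z^j\|_0$ over $u$ and the probes is $mp_j$. By Markov's inequality and Lemma 9, we can fix probes for which
$$\mathbb E\|z^j\|_0\le2mp_j\tag{2}$$
and for which Lemma 9, applied to $(y,v^j)$, supplies a subspace $W$. Call $x$ *good* if $W\subseteq V_x+U$, and set $v^{j+1}=v^j\mathbf 1[v^j\in W]$. Do the same with the two sides exchanged. This gives a subspace $W'$, a code $z'^j$, a notion of good $y$, and $u^{j+1}=u^j\mathbf 1[u^j\in W']$.

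Let $P$, $P'$ and $N_x$ be the orthogonal projections onto $W$, $W'$ and $V_x^\perp$. Let $\mathbf V$ be the matrix whose columns are the probes. For good $x$, the range of $N_xP$ lies in that of $N_x\mathbf V$. Hence $N_xP=N_x\mathbf V S(x)^T$, where $S(x)^T=(N_x\mathbf V)^+N_xP$ and $^+$ denotes the pseudoinverse. The map $S$ is Borel. Lemma 6 gives $N_xu^j=u^j$, so almost surely
$$Pu^j=S(x)z^j\quad\text{whenever $x$ is good.}\tag{3}$$
Symmetrically, $P'v^j=S'(y)z'^j$ almost surely when $y$ is good.

Next we choose a round. Under the assumed coupling, with probability at least $3/4-2h\varepsilon-\delta\ge1/2$, all of the following hold: $u\cdot v\ne0$, $u^{j+1}=u$, $v^{j+1}=v$, and $x$ is good. In that event $Pu^j\ne0$, so $z^j\ne0$ by (3). By (2),
$$p_j\ge\frac1{4m}\qquad(0\le j\le h-1).$$
Since $2^{-(h-1)}<1/(4m)$, some $j\le h-2$ has $p_{j+1}\ge p_j/2$. Use the objects from this round.

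Let $R$ be the set where $u^{j+1}=u$, $x$ is good, and (3) holds. Define $R'$ symmetrically. Let $z,z'$ equal $z^j,z'^j$ on these sets and zero elsewhere. Then
$$p\ge p_{j+1}-2\delta\ge p_j/4 .$$
Together with (2) and its counterpart for $z'^j$, this proves item 3.

For $u\in W'$ and $v\in W$, we have $u\cdot v=(Pu)\cdot v=u\cdot(P'v)$. So $u\cdot v$ is a well-defined bilinear function of $(Pu,P'v)$, and we can write it as $(Pu)\cdot(BP'v)$ for a fixed matrix $B$. Taking $T=BS'$ gives item 2. Item 1 holds because labels and probes are bounded, and because $S(x)z=Pu$ on $R$ and $T(y)z'=BP'v$ on $R'$. ∎

### Sparse codes cannot avoid random noise

The last ingredient is a uniform convergence bound, also proved in the appendix.

**Lemma 11.** *Fix integers $s\ge1$ and $1\le m\le c$, and matrices $K_{ij}\in\mathbb R^{m\times m}$ for $i,j\in[n]$. Let $H\subseteq[n]^2$ contain each pair independently with probability $c/(2n)$. The following holds with probability $1-e^{-\Omega(n)}$. For all $z_1,\dots,z_n,z'_1,\dots,z'_n\in\mathbb R^m$ with at most $sn$ nonzero entries in total, if*
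$$F=\{(i,j):z_i^TK_{ij}z'_j>1\}$$
*is disjoint from $H$, then $|F|\le80\,s\,n^2\log(2c)/c$.*

*Proof of Theorem 3.* Put
$$D_0=\frac{kc}{C\log^5(kc)},\qquad D=\lfloor D_0\rfloor+1,\qquad m=\Big\lfloor\frac{c}{6000\log(2c)}\Big\rfloor .$$
If $D_0<1$, we only need every large subgraph to contain an edge. This holds because $\Omega_k(n^2)$ of its pairs share an orthant, while $O(cn)$ pairs are flipped. So assume $D_0\ge1$. For large $C$, the numbers $D$ and $m$ satisfy the hypotheses of Proposition 10.

**Fixing the randomness.** Take the positions to be $x_1,\dots,x_n,y_1,\dots,y_n$, the initial segments of two infinite independent sequences. We use only the block of the adjacency matrix with rows $x_i$ and columns $y_j$. From now on, $H_n\subseteq[n]^2$ denotes the noise in this block. Almost surely:

- The empirical laws of the $x_i$ and of the $y_j$ converge to $\omega$, and $|H_n|=o(n^2)$.
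- For every $s$, and every $m\times m$ matrix $K(x,y)$ of polynomials with rational coefficients, the conclusion of Lemma 11 holds with $K_{ij}=K(x_i,y_j)$ for all large $n$.

The second statement follows from Borel–Cantelli, because positions are independent of noise and there are countably many pairs $(s,K)$.

Fix such an outcome. It suffices to show that only finitely many $n$ have an induced subgraph on at least 90% of the nodes with $\operatorname{efd}\le D_0$. Suppose that infinitely many do.

**Passing to a limit.** For each such $n$, the subgraph contains $n'=\lceil0.8n\rceil$ rows and $n'$ columns of our block. On them we have a sign representation $M$ of rank at most $D$. Apply linear programming duality to the maximum-weight perfect matching for the weights $\log|M_{ij}|$. It gives positive row and column scalings after which $|M_{ij}|\le1$ everywhere, with equality on a perfect matching $\pi$.

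Among the columns of $M$, choose a basis of maximum volume. By Cramer's rule, each column is a combination of this basis with coefficients in $[-1,1]$. Hence $M_{ij}=u_i\cdot v_j$ with $u_i,v_j\in[-1,1]^D$. Give all other rows and columns the label $0$, and extend $\pi$ to a permutation of $[n]$. Then
$$(u_i\cdot v_j)(x_i\cdot y_j)\le0\ \text{ on }H_n,\qquad (u_i\cdot v_j)(x_i\cdot y_j)\ge0\ \text{ off }H_n.\tag{4}$$

Along a subsequence, the empirical law of $(x_i,u_i,y_{\pi(i)},v_{\pi(i)})$ converges weakly. The limit is a coupling of the laws $\mu,\nu$ of two labeled points. It gives the closed set $\{|u\cdot v|=1\}$ probability at least $0.8$. By (4), the open set $\{(u\cdot v)(x\cdot y)<0\}$ is null for $\mu\otimes\nu$. So Proposition 10 applies and gives $R,R',S,T,z,z'$ and $p$.

**Returning to finite graphs.** Choose a rational $\tau>0$ such that
$$\mathcal E=(R\times R')\cap\{(u\cdot v)(x\cdot y)>2\tau\}$$
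has $\mu\otimes\nu$-measure at least $3p/4$. Let $0<\eta\le p/20$ be small, as specified below. By the theorems of Lusin and Stone–Weierstrass, there are matrices $\tilde S,\tilde T$ of rational polynomials that are within $\eta$ of $S,T$ outside sets of $\omega$-measure at most $\eta$. Define
$$K(x,y)=\tau^{-1}(x\cdot y)\,\tilde S(x)^T\tilde T(y).$$

On a compact space, weak convergence implies convergence in transportation distance. We can therefore attach to each row $i$ an independent random point $(\tilde x_i,\tilde u_i)$ so that the average of their laws is $\mu$ and their average expected distance from $(x_i,u_i)$ tends to zero. Independently, do the same for the columns.

The average of a bounded Borel function over these points has the same mean as under $\mu$ or $\nu$, and variance $O(1/n)$. The same holds for averages over row–column pairs, with $\mu\otimes\nu$. For large $n$ in the subsequence, we can thus fix the attached points so that:

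- **(a)** Their codes have at most $17mpn$ nonzero entries in total.
- **(b)** At least $0.7pn^2$ of their row–column pairs lie in $\mathcal E$.
- **(c)** For all but $2\eta n$ rows, each of $|x_i-\tilde x_i|$, $|u_i-\tilde u_i|$ and $\|\tilde S(x_i)-S(\tilde x_i)\|$ is at most $2\eta$. The same holds for columns.

For (c) we also used the uniform continuity of $\tilde S$ and $\tilde T$.

Set $z_i=z(\tilde x_i,\tilde u_i)$ for rows satisfying (c), and $z_i=0$ for the others. Define $z'_j$ in the same way. Suppose that $z_i$ and $z'_j$ are both nonzero. By items 1 and 2 of Proposition 10, the three numbers
$$\tau\, z_i^TK(x_i,y_j)z'_j,\qquad(\tilde u_i\cdot\tilde v_j)(\tilde x_i\cdot\tilde y_j),\qquad(u_i\cdot v_j)(x_i\cdot y_j)$$
differ by $O(\eta)$. The implied constant does not depend on $\eta$ or $n$, so we may choose $\eta$ to make these differences smaller than $\tau$.

Let $F$ be the set in Lemma 11 for these codes. It is disjoint from $H_n$ by (4). By (b) and (c),
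$$|F|\ge(0.7p-4\eta)n^2\ge pn^2/2 .$$
By (a), we may take $s=\lceil17mp\rceil$, which is at most $34mp$ because $16mp\ge1$. For large $n$, Lemma 11 now gives
$$p/2\le80\cdot34\,mp\log(2c)/c .$$
That is, $c\le5440\,m\log(2c)$, which contradicts the choice of $m$. ∎

## 4 Open Problems

The first question is whether the logarithms can be removed. This matters most when $c$ is constant and $k$ grows, where Theorem 3 gives less than $k$. Can a single matching multiply the dimension by a constant greater than one?

Our compactness argument gives no explicit bound on the number of nodes. We have run no experiments, and we do not know whether the effect is visible at the sizes studied in [CMST20]. Does it already appear when $n$ is polynomial in $k$ and $c$?

Finally, Theorem 3 uses both insertions and deletions, while Corollary 5 uses only insertions. Does the product lower bound hold when the noise only adds edges?

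## A Deferred Proofs

**Lemma 12 (Rescaling).** *Let $v$ be a random vector in $\mathbb R^d$ with $\Pr[\xi\cdot v\ne0]\ge\gamma>0$ for all $\xi\ne0$, and let $\lambda\ge4d/\gamma$. There are an invertible matrix $L$ and a positive Borel function $g$ such that $w=g(v)Lv$ satisfies $\mathbb E\,ww^T=I$ and $|w|^2\le\lambda$.*

*Proof.* Put $\hat v=v/|v|$. Throughout, integrands and normalized vectors are taken to be zero when $v=0$. By compactness of the sphere, there is $a>0$ with $\Pr[|\xi\cdot\hat v|>a]\ge\gamma/2$ for every unit $\xi$. On symmetric matrices $Q\succeq I$, consider
$$f(Q)=\lambda\,\mathbb E\log(\hat v^TQ\hat v)-\log\det Q .$$
The integrand is nonnegative. Taking $\xi$ to be a top eigenvector of $Q$ gives, for large $\|Q\|$,
$$f(Q)\ge2d\log(a^2\|Q\|)-d\log\|Q\| .$$
This tends to infinity, so $f$ has a minimizer $Q$. Its derivative in each direction $\xi\xi^T$ is nonnegative:
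$$\lambda\,\mathbb E\frac{(\xi\cdot\hat v)^2}{\hat v^TQ\hat v}\ge\xi^TQ^{-1}\xi .$$
Thus $w_0=Q^{1/2}v/|Q^{1/2}v|$ satisfies $\mathbb E\,w_0w_0^T\succeq I/\lambda$. Take $w=(\mathbb E\,w_0w_0^T)^{-1/2}w_0$. ∎

*Proof of Lemma 8.* We use Gaussian hypercontractivity [Nel73] in the following form. If $g,g'$ are $\rho$-correlated standard Gaussian vectors, and a set has Gaussian measure $\alpha$, then both vectors lie in it with probability at most $\alpha^{2/(1+|\rho|)}$.

Realize $\Pi$ as the range of a standard Gaussian $k\times t$ matrix $\Gamma$. For a uniform unit vector $\theta\in\mathbb R^t$, put
$$Z=\Pr_\theta\big[\Gamma\theta/|\Gamma\theta|\in\mathcal A\big].$$
Then $\mathbb EZ=\alpha$, and almost surely $Z>0$ exactly when $\omega_\Pi(\mathcal A)>0$.

Let $\theta'$ be an independent copy of $\theta$. Given both, the vectors $\Gamma\theta$ and $\Gamma\theta'$ have correlation $\rho=\theta\cdot\theta'$. Comparing even moments with those of a Gaussian gives $\mathbb Ee^{b\rho}\le e^{b^2/(2t)}$ for all real $b$. Hence
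$$\mathbb EZ^2\le\mathbb E\,\alpha^{2/(1+|\rho|)}\le\alpha^2\,\mathbb E\,e^{2|\rho|\log(1/\alpha)}\le2\alpha^2e^{2\log^2(1/\alpha)/t}\le4\alpha^2 .$$
By Cauchy–Schwarz, $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/4$. ∎

*Proof of Lemma 11.* We use Warren's bound in the form that allows zeros [War68, Alo95]. If $N\ge\ell$, then $N$ real polynomials of degree at most $d$ in $\ell$ variables have at most $(8edN/\ell)^\ell$ sign patterns in $\{-,0,+\}^N$.

We may assume $s\le2m$, since there are only $2mn$ coordinates. Put $b=40sn\log(2c)$, and let $H'$ be an independent copy of $H$. Suppose that the conclusion fails for $H$, and fix a violating set $F$. The binomial variable $|F\cap H'|$ has mean above $b$. By Chebyshev's inequality, it is at least $b/2$ with probability at least $1/2$. So the failure probability is at most twice the probability that some $F$ defined by admissible codes misses $H$ and contains at least $b/2$ elements of $\mathcal U=H\cup H'$.

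By the Chernoff bound, $|\mathcal U|\le2cn$ except with probability $e^{-cn/3}$. Condition on such a $\mathcal U$. There are at most $\binom{2mn}{sn}\le(2ec)^{sn}$ choices of $sn$ coordinates allowed to be nonzero. For each choice, $F\cap\mathcal U$ is determined by the signs of at most $2cn$ quadratic polynomials in $sn$ variables. The number of possible sets $F\cap\mathcal U$ is therefore at most
$$(2ec)^{sn}(32ec)^{sn}\le(2c)^{9sn}.$$

Given $\mathcal U$, its elements belong to $H$ independently, each with probability at least $1/2$. A fixed subset of size at least $b/2$ thus misses $H$ with probability at most $2^{-b/2}$. The failure probability is at most
$$2\left(e^{-cn/3}+(2c)^{9sn}\,2^{-20sn\log(2c)}\right)=e^{-\Omega(n)}.\qquad∎$$
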